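# Computational Limits of Dependence-Aware Label Aggregation via Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ judges are dependent given the true label, the Bayes rule of an Ising model can have vanishing risk while aggregation based on conditional independence (CI) errs on a constant fraction of items. Balasubramanian, Podkopaev and Kasiviswanathan proved this separation and asked when learning algorithms inherit it. We show that correct specification, accurate judges and identifiable labels are together not enough. We construct panels on which unsupervised maximum likelihood attains vanishing risk from polynomially many items, yet no polynomial-time unsupervised aggregator improves on majority vote by any constant unless $\mathrm{NP}=\mathrm{RP}$. We then determine the cost of any such improvement. Under the randomized Exponential Time Hypothesis, the number of gold labels plus the logarithm of the running time must reach $K^{1-o(1)}$ for class-independent couplings and $K^{2-o(1)}$ for class-dependent couplings. Both exponents are attained. The second bound holds even when partition functions are free.

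## 1 Introduction

LLM-as-a-judge pipelines infer a label $Y\in\{0,1\}$ from votes $J\in\{0,1\}^K$, usually with few or no gold labels. The classical method of Dawid and Skene (1979) treats the votes as independent given $Y$. Balasubramanian, Podkopaev and Kasiviswanathan (2026), henceforth BPK, replace this assumption with the hierarchy

$$\text{CI}\ \subset\ \text{class-independent Ising}\ \subset\ \text{class-dependent Ising}.$$

They exhibit better-than-random judges for which the Bayes risk tends to zero, while the CI-predictor keeps a constant risk because the judges sometimes agree on the wrong answer.

That separation compares two rules that know the model. An actual aggregator must learn the model from votes, and BPK use an approximate EM algorithm to do so. Their conclusion asks for conditions under which such algorithms find the correct rule, or at least retain the advantage over CI.

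The natural candidate is identifiability: every model that fits the votes should assign essentially the same labels. We show that a robust form of this condition suffices statistically and fails computationally. In the worst case, an efficient aggregator needs nearly as many gold labels to gain *anything* over majority vote as a supervised learner needs to approach the Bayes risk.

### 1.1 Our Contributions

- **Hardness of Inheriting the Separation.** In Section 3.1, we prove that beating the CI-predictor is NP-hard at both Ising levels, even for identifiable panels. The aggregator may output any efficiently computable classifier.

- **Sharp Exponents for the Hierarchy.** Under the randomized Exponential Time Hypothesis, the combined cost in labels and log-time has exponent $1$ for shared couplings and $2$ for class-dependent couplings. Section 3.2 gives the matching aggregators.

- **Sparse Dependence.** In Section 3.3, we show that NP-hardness persists when every judge interacts with at most four others, with strengths barely above $\log K$.

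- **Hard Panels.** In Section 4, we describe nearly unanimous panels whose vote law is explicit, but whose decomposition into two Ising models solves a constraint system of size $K^{1-o(1)}$ or $K^{2-o(1)}$.

Appendix A discusses earlier work. In particular, the outer reduction follows Blanc, Koch, Strassle and Tan (2025).

## 2 Dependent Judge Models and Aggregators

### 2.1 The Two Ising Levels

A *panel* is a distribution

$$P(Y=y,\,J=x)=\exp\psi_y(x),\qquad y\in\{0,1\},\ x\in\{0,1\}^K,$$

where $\psi_0,\psi_1$ are multilinear polynomials of degree at most two. Their linear and quadratic coefficients are the *fields* and *couplings*. We write $P_J$ for the vote law and $R_P(g)=P(g(J)\ne Y)$ for the risk.

**Bayes-optimal Posterior.** The log-odds is $\Lambda=\psi_1-\psi_0$, and the Bayes rule is $g_P^\star=\mathbf 1\{\Lambda\ge0\}$. A panel has *level* $\ell$ if $\deg\Lambda\le\ell$. Level 1 is the class-independent model of BPK, and level 2 is their class-dependent model. The *CI-predictor* applies Bayes' rule with the true prior and the product of the true class-conditional marginals.

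### 2.2 Identifiable Panels with a Separation

Fix a rational $\eta\in(0,1/2)$ and put $\rho_K=1/\log K$. Let $\mathcal P_\ell(K,\eta)$ consist of the level-$\ell$ panels $P$ with the following properties.

- **(A1) Polynomial Parameters.** All coefficients of $\psi_0,\psi_1$ have absolute value at most $K^7$.
- **(A2) Informative Marginals.** The prior is within $\rho_K$ of $1/2$. Every judge has sensitivity and specificity within $\rho_K$ of $1-\eta$.
- **(A3) Separation.** The Bayes risk is at most $K^{-3}$. Majority vote and the CI-predictor both have risk within $\rho_K$ of $\eta$.
- **(A4) Identifiable Labels.** If $P'$ is any level-$\ell$ panel, with unrestricted coefficients, and $d_{\rm TV}(P'_J,P_J)\le K^{-40}$, then
$$\min\{R_P(g^\star_{P'}),\ R_P(1-g^\star_{P'})\}\le\rho_K.$$

Conditions (A2) and (A3) describe a separation of the kind in BPK's Theorem 2. Condition (A4) excludes lower bounds that arise merely because the votes are ambiguous.

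### 2.3 Aggregators

An *aggregator* is a randomized algorithm that is given $K$ and draws independent items from $P$, seeing only their votes. It may adaptively request the gold labels of at most $m$ items. It then outputs a classifier $\hat g$ as an arbitrary program. The time $T$ bounds both training and one evaluation of $\hat g$. The risk of the aggregator is $\mathbb E R_P(\hat g)$.

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

## 3 Computational Separation Results

We first state the lower bound, then match it, and then restrict the dependence graph. The proofs are in Appendix C.

### 3.1 Hardness of Improving on the CI-predictor

**Theorem 1 (Cost of any improvement over CI).** *Fix $\ell\in\{1,2\}$, a rational $\eta\in(0,1/2)$ and $\varepsilon\in(0,\eta)$. Suppose an aggregator has risk at most $\eta-\varepsilon$ on every panel in $\mathcal P_\ell(K,\eta)$, for all large $K$.*

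1. **(NP-hardness)** *If $m=O(\log K)$ and $T=K^{O(1)}$, then $\mathrm{NP}=\mathrm{RP}$.*
2. **(Label–Time Lower Bound)** *If $m+\log T=O(K^{\ell-\gamma})$ for some $\gamma>0$, then rETH is false.*

With $\eta=0.01$, every judge is about 99% accurate and the Bayes rule is almost perfect, but no constant fraction of the remaining errors can be removed efficiently. With $\eta$ near $1/2$, it is hard to do appreciably better than a coin flip. The theorem covers EM with any efficient initialization, surrogate objective and restart schedule.

**Remark 1 (Partition functions are not the only obstacle).** BPK locate the computational difficulty in the partition functions. Summing over all vote vectors adds only $O(K)$ to $\log T$. The level-2 bound therefore survives when partition functions are free. The proof also allows the aggregator to be handed a short explicit list that gives $P_J$ to accuracy $e^{-K^3/2}$. What is hard is splitting a known law into its two classes.

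### 3.2 Matching Aggregators

**Theorem 2 (Both exponents are attained).** *Fix $\ell$ and $\eta$. The following hold uniformly over $\mathcal P_\ell(K,\eta)$.*

1. **(No Labels)** *Approximate global maximization of the vote likelihood has risk at most $\rho_K+O(1/K)$, using $K^{O(1)}$ items, $m=0$ and $T=\exp(O(K^\ell\log K))$.*
2. **(Polynomial Time)** *For every $\varepsilon>0$, linear programming on $m=O_\varepsilon(K^\ell)$ labeled items has risk at most $\varepsilon$ for large $K$.*

These upper bounds use standard methods. Together with Theorem 1, they give the following worst-case costs of reaching small risk, assuming rETH. The first row is majority vote, which has exponentially small risk for independent judges satisfying (A2).

| Model | Time without gold labels | Gold labels in polynomial time |
|---|---|---|
| CI | $O(K)$ | $0$ |
| Class-independent Ising | $\exp(K^{1\pm o(1)})$ | $K^{1\pm o(1)}$ |
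| Class-dependent Ising | $\exp(K^{2\pm o(1)})$ | $K^{2\pm o(1)}$ |

The second aggregator in Theorem 2 ignores unlabeled items. Thus, although those items determine the labels, they cannot save an efficient aggregator any fixed power of $K$ in gold labels.

### 3.3 Extension to Sparse Dependence

The panels behind Theorem 1 have dense, polynomially large couplings. NP-hardness needs neither feature.

**Theorem 3 (Shared couplings of degree four).** *Let $\kappa(K)\le K$ satisfy $\kappa(K)/\log K\to\infty$. Theorem 1(1) remains true if the aggregator is only required to succeed on those panels in $\mathcal P_1(K,\eta)$ whose coupling graph has maximum degree at most four and whose fields and couplings have absolute value at most $\kappa(K)$.*

For comparison, a single bounded-degree Ising model with parameters $O(\log K)$ can be learned in polynomial time (Klivans and Meka, 2017).

## 4 The Hard Panels

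An *NAE system* is a list of constraints $\mathrm{NAE}(a,b,c)$, each requiring that three Boolean variables are not all equal. A variable may repeat within a constraint, and every variable occurs somewhere. Solutions come in complementary pairs, just as the two classes of a mixture can be exchanged.

**Proposition 1 (Embedding a constraint system in a panel).** *Fix $\ell\in\{1,2\}$ and $\alpha>0$. Let $\Phi$ be an NAE system with $n$ constraints and marked variables $p_1,\dots,p_N$, where $n\ge N$ and $N$ is large. In polynomial time one can compute an integer $K$ with*

$$\sqrt n\le K=O(n^{1/\ell+\alpha}),$$

*a list of nonnegative integer weights $w(x)$ on $\{0,1\}^K$ with total $Z\le K^{17}$, and $2N$ distinct test patterns $x_{z,i}$, for $z\in\{0,1\}$ and $i\in[N]$, with the following property.*

**(a) (Near Unanimity)** *The test patterns have equal weight and carry all but a fraction $K^{-3}/N$ of $Z$. At most four votes in $x_{z,i}$ differ from $z$. Each judge dissents in this way in $O(\sqrt n)$ test patterns.*

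*If $\Phi$ has exactly two solutions, $\sigma$ and $1-\sigma$, the following also hold.*

**(b) (Realization)** *There is a decomposition $w=f_0+f_1$ into nonnegative functions that puts all the weight of $x_{z,i}$ in class $z\oplus\sigma(p_i)$. Some level-$\ell$ panel satisfying (A1) is within total variation $e^{-K^3/2}$ of the law $f_y(x)/Z$. For $\ell=1$, the supports of $f_0$ and $f_1$ are disjoint.*

**(c) (Rigidity)** *If a level-$\ell$ panel $P'$ has $d_{\rm TV}(P'_J,w/Z)\le2K^{-40}$, then one of $g^\star_{P'}$ and $1-g^\star_{P'}$ gives every $x_{z,i}$ the label $z\oplus\sigma(p_i)$.*

On a typical item, then, a few judges dissent, and their identities determine whether the consensus is wrong. Rare items enforce the constraints of $\Phi$. Taking the marked variables to be an error-correcting encoding of a SAT witness turns any gain over the consensus into that witness.

At level 1, the solution is stored in the signs of the Bayes voting weights. At level 2, it is stored in pairs of judges. Dissenting pairs form the edges of a graph, and the missing dissenting triples force each class to be triangle-free. We pack nearly $K^2$ constraints into this graph without creating unintended triangles. The proof is in Appendix B.

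## 5 Limitations and Conclusion

Our lower bounds are worst-case, asymptotic in $K$, and conditional on standard complexity assumptions. The polynomials in (A1) and (A4), and hence the sample size in Theorem 2(1), are large and unoptimized. Identifiability at level 1 is proved against level-1 competitors. Even in Theorem 3 the couplings grow with $K$, so we make no claim about bounded row sums, as in the Curie–Weiss model.

Within this scope, the separation of BPK extends to maximum likelihood and does not extend to efficient unsupervised algorithms. A guarantee for EM must assume more than (A1)–(A4). Without further assumptions, each step up the hierarchy costs a factor $K^{1\pm o(1)}$ in gold labels or in the exponent of the running time.

## References

- A. Anandkumar, D. Hsu, F. Huang, S. Kakade (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.
- K. Balasubramanian, A. Podkopaev, S. Kasiviswanathan (2026). Dependence-aware label aggregation for LLM-as-a-judge via Ising models. arXiv:2601.22336.
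- F. Behrend (1946). On sets of integers which contain no three terms in arithmetical progression. *PNAS*.
- V. Beneš (1965). *Mathematical Theory of Connecting Networks and Telephone Traffic*.
- G. Blanc, C. Koch, C. Strassle, L.-Y. Tan (2025). Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *JACM*.
- A. Bogdanov, E. Mossel, S. Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.
- B. Bollobás (1988). The isoperimetric number of random regular graphs. *European J. Combin.*
- G. Bresler, F. Koehler, A. Moitra, E. Mossel (2018). Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.
- S. Burr, P. Erdős, L. Lovász (1976). On graphs of Ramsey type. *Ars Combin.*
- M. Chen, B. Cohen-Wang, S. Mussmann, F. Sala, C. Ré (2021). Comparing the value of labeled and unlabeled data in method-of-moments latent variable estimation. arXiv:2103.02761.
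- M. Garey, D. Johnson (1979). *Computers and Intractability*.
- J. von zur Gathen, J. Gerhard (2013). *Modern Computer Algebra*, 3rd ed.
- R. Graham, B. Rothschild, J. Spencer (1990). *Ramsey Theory*, 2nd ed.
- V. Guruswami, M. Sudan (1999). Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*.
- R. Impagliazzo, R. Paturi, F. Zane (2001). Which problems have strongly exponential complexity? *JCSS*.
- A. Klivans, R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.
- R. Kumar, D. Sivakumar (1999). Proofs, codes, and polynomial-time reducibilities. *CCC*.
- C. Papadimitriou, M. Yannakakis (1991). Optimization, approximation, and complexity classes. *JCSS*.
- A. Risteski, T.-D. Vuong (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
- I. Ruzsa, E. Szemerédi (1978). Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*.
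- M. Sood, D. Shah (2026). Learning mixtures of exponential family. arXiv:2611.15698.
- E. Stanghellini, B. Vantaggi (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli*.
- C. Tosh, S. Dasgupta (2018). Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR*.
- L. Valiant, V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*
- P. Varma, F. Sala, A. He, A. Ratner, C. Ré (2019). Learning dependency structures for weak supervision models. arXiv:1903.05844.
- X. Yi, C. Caramanis, S. Sanghavi (2014). Alternating minimization for mixed linear regression. *ICML*.
- A. P. Dawid, A. M. Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*.

---

# Appendix

## A Related Works

Work on dependent label sources has largely addressed statistical questions. Stanghellini and Vantaggi (2013) characterize local identifiability with one hidden binary node. Varma et al. (2019) bound the sample size for learning the dependence graph, and Chen et al. (2021) compare labeled and unlabeled data under misspecification. Anandkumar et al. (2012) learn mixtures of graphical models under structural conditions. Sood and Shah (2026) study two components with shared interactions, by minimizing over a restricted class of label sequences that excludes i.i.d. labels.

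Hardness is known for graphical models with several hidden nodes (Bogdanov et al., 2008; Bresler et al., 2018) and for learning to sample from Ising models (Risteski and Vuong, 2026). Those results concern the observed distribution. Here there is one hidden bit, and the observed distribution is easy to learn and to sample. NP-hardness is also known for exactly fitting mixed linear regressions (Yi et al., 2014) and for maximizing Gaussian mixture likelihoods (Tosh and Dasgupta, 2018). Those results concern a specified optimization problem, whereas ours excludes every predictor.

The closest technique is that of Blanc et al. (2025). They obtain sample–time tradeoffs for improper PAC learning by labeling examples with an encoded NP witness and enumerating the labels a learner might see. We use this scheme in Appendix C. List decoding of witnesses goes back to Kumar and Sivakumar (1999). The concept class of Blanc et al. is designed for the reduction, and their superlinear tradeoffs use a generalization of rETH. Our contribution is Proposition 1, which realizes the scheme inside two fixed pairwise models, with identifiability against all competing parameters and with the optimal exponents under rETH itself.

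The level-2 construction builds on Burr's NP-complete monochromatic-triangle problem (Garey and Johnson, 1979, problem GT6) and the signal senders of Burr et al. (1976). It also uses the routing of Beneš (1965) and the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978). Theorem 3 uses expander degree reduction in the manner of Papadimitriou and Yannakakis (1991).

## B Proofs from Section 4

Throughout, $K$ is large, and "quadratic" means of degree at most two.

### B.1 Preliminaries

**Dissent coordinates.** Call judge 1 the *lead*. Write a vote vector as $(z,D)$, where $z=J_1$ and $D$ is the set of judges who disagree with the lead. With $d_j=\mathbf 1\{j\in D\}$,

$$(1-2z)d_j=J_j-J_1,\qquad d_jd_k=(J_j-J_1)(J_k-J_1),\qquad zd_j=J_1(1-J_j).\tag{1}$$

The middle identity includes $j=k$. Hence quadratics in $d$, and the products $zd_j$, are quadratic in the votes.

**Cube identity.** Let $T_1,T_2,T_3$ be disjoint sets of judges. For $I\subseteq[3]$, let $x^I$ be $x$ with the votes in $\bigcup_{k\in I}T_k$ flipped. Third differences of a quadratic vanish. So if $\log F$ is quadratic,

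$$\prod_{|I|\text{ even}}F(x^I)=\prod_{|I|\text{ odd}}F(x^I).\tag{2}$$

**Softening hard constraints.** Both constructions have the form

$$f_y=e^{\phi_y}\mathbf 1\{\Pi_y=0\},\tag{3}$$

where $\phi_y,\Pi_y$ are quadratic in the votes, $|\phi_y|=O(K^2)$, and $\Pi_y$ takes integer values in $[0,O(K^3)]$.

Take the panel proportional to $\exp(\phi_y-K^3\Pi_y)$. Its unnormalized weights exceed $f$ by a total of at most $2^{K+1}e^{O(K^2)-K^3}$. Since $Z\ge1$, it is within $e^{-K^3/2}$ of $f/Z$. Its log-probabilities are $O(K^6)$ in absolute value. The coefficients of a quadratic are at most four times its supremum norm on $\{0,1\}^K$, so (A1) holds.

**Competitors.** For $P'$ as in part (c), put $F_y(x)=ZP'(y,x)$. Then

$$|F_0(x)+F_1(x)-w(x)|\le\delta:=2K^{-23}\quad\text{for all }x.\tag{4}$$

Call $g^\star_{P'}(x)$ the *color* of $x$. If $w(x)\ge1$ and $x$ has color $y$, then $F_y(x)\ge1/3$.

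In both constructions, $\lambda=K^5$.

### B.2 Proof of Proposition 1 for Class-Independent Couplings

We first show that a parity pattern in the votes forces a parity constraint on the signs of the Bayes weights.

**Lemma 1.** *Let $F_0,F_1>0$ have quadratic logarithms on $\{\pm1\}^4$, with $\log(F_1/F_0)=b+a\cdot\xi$. Let $p\in\{\pm1\}$ and $O=\{\xi:\prod_k\xi_k=-p\}$. Suppose $F_0+F_1\ge2/3$ on $O$ and $F_0+F_1<1/3$ off $O$. Then every $a_k$ is nonzero, and $v=\operatorname{sign}(a)$ satisfies $\prod_kv_k=p$. For $\xi\in O$, we have $b+a\cdot\xi\ge0$ if and only if $v\cdot\xi>0$.*

*Proof.* Flipping a coordinate if necessary, assume $p=1$. Give $\xi$ the color $\mathbf 1\{b+a\cdot\xi\ge0\}$. The set $O$ consists of four antipodal pairs $\pm u_k$, where $u_k=\mathbf 1-2e_k$.

There are sixteen transversals $\{\pm u_1,\dots,\pm u_4\}$. The eight with an odd number of minus signs are the intersections of $O$ with the facets $\{\xi_k=\pm1\}$. None of these is monochromatic: on that facet, one side of (2) would be at least $3^{-4}$ and the other would be smaller. The other eight transversals are the sets $\{\xi:v\cdot\xi=2\}$ with $\prod_kv_k=1$.

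The log-odds at two antipodal points sum to $2b$, so some color occurs in every pair. If it occurred twice in one pair, there would be monochromatic transversals of both parities. Hence each pair has both colors. The points of $O$ with color 1 therefore form a set $\{v\cdot\xi=2\}$ with $\prod_kv_k=1$.

It remains to show that $v_ka_k>0$. Multiply the coordinates by $v$, which preserves $O$, so that $v=\mathbf 1$. Let

$$\mu(\xi)=\tfrac12(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3)$$

be the majority of the first three coordinates. On $O$, the color is $(1+\mu)/2$. Consequently

$$\log F_{(1+\mu)/2}=\tfrac12\log(F_0F_1)+\tfrac12\,\mu\,(b+a\cdot\xi)$$

is at least $-\log3$ on $O$ and smaller than $-\log 3$ off $O$. Its Fourier coefficient on $\xi_1\xi_2\xi_3\xi_4$ is thus negative. That coefficient equals $-a_4/4$, so $a_4>0$. The other coordinates are symmetric. ∎

**Gadgets.** Besides the lead, there are *ordinary* judges and *markers*. A gadget $\Gamma$ consists of its own marker, four disjoint blocks $B_1,\dots,B_4$ of ordinary judges, and a parity $p_\Gamma\in\{\pm1\}$. For $\xi\in\{\pm1\}^4$, let $D_\Gamma(\xi)$ consist of the marker and the blocks with $\xi_k=1$.

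To *link* two blocks $B,B'$, create fresh judges $r,r',r''$ and add the gadgets $(B,r,r',r'')$ and $(B',r,r',r'')$, both with parity $+1$. Create one judge for each variable of $\Phi$. A *copy* of a variable is a fresh judge linked to that judge. Add the following.

- For each constraint $\mathrm{NAE}(a,b,c)$, create six copies $a',b',c',a'',b'',c''$ and a fresh judge $e$. Add $(a',b',c',e)$ with parity $-1$. Link $e$ to the three-judge block $\{a'',b'',c''\}$.
- For each $i\in[N]$, add a *test gadget* $\Gamma_i$ of parity $+1$ on four fresh copies of $p_i$.

There are $K=\Theta(n)$ judges. Two judges from a three-judge block occur together in only one gadget.

**Weights.** Give positive weight to $(z,D_\Gamma(\xi))$ exactly when $\prod_k\xi_k=-p_\Gamma$. The weight is $\lambda^{|\{k\le3:\,\xi_k=1\}|}$ for a test gadget and $1$ for any other gadget. All remaining vectors have weight zero.

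Let $x_{z,i}=(z,D_{\Gamma_i}(1,1,1,-1))$, which has weight $\lambda^3$. The non-test patterns have total weight at most $16K\lambda^2$. Each judge dissents in at most two test patterns. Since $N\le K$, this gives (a) and $Z\le K^{17}$.

**Realization.** Let $t_\Gamma$ be the dissent indicator of the marker of $\Gamma$. For each three-judge block $\{a,b,c\}$ of a gadget $\Gamma$, call $(\Gamma,a,b)$ and $(\Gamma,b,c)$ *ties*. Define

$$\Pi=3K\Big[\Big(\sum_\Gamma t_\Gamma-1\Big)^2+\sum_\Gamma\ \sum_{\text{ordinary }j\notin\Gamma}t_\Gamma d_j\Big]+\sum_{\text{ties }(\Gamma,j,k)}\big(t_\Gamma(d_j+d_k)-2d_jd_k\big).$$

The last sum is at least $-2K$, so $\Pi>0$ whenever the bracket is nonzero. If the bracket vanishes, exactly one marker dissents and $D$ lies inside its gadget. The ties of that gadget then contribute $(d_j-d_k)^2$, and all other ties contribute zero. Hence $\Pi\ge0$, with equality exactly on the sets $D_\Gamma(\xi)$.

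Give each variable judge $a$, and each of its copies, the sign $2\sigma(a)-1$. Give the judge $e$ of a constraint the sum of that constraint's three signs. These signs are not all equal, so their sum is $\pm1$ and equals minus their product.

Every block now has sign sum $\pm1$, and linked blocks have equal sums. Give the three fresh judges of a link this common sign. In every gadget, the vector $v$ of block sums then satisfies $\prod_kv_k=p_\Gamma$.

Let $s_j$ be twice the sign of an ordinary judge $j$, and let $s_j=-\sum_kv_k$ for the marker of a gadget with block sums $v$. Put $S=\sum_{j\ge2}s_j(J_j-J_1)$. By (1),

$$S(z,D_\Gamma(\xi))=(1-2z)\,v\cdot\xi.$$

Use (3) with

$$\Pi_y=\Pi+\big(S-2(2y-1)\big)^2,\qquad \phi_y=\log\lambda\sum_{i=1}^N t_{\Gamma_i}(d_{i,1}+d_{i,2}+d_{i,3}),$$

where $d_{i,k}$ refers to the $k$th judge of $\Gamma_i$.

The difference $\Pi_1-\Pi_0=-8S$ is linear, so the resulting panel has level 1. We have $v\cdot\xi=\pm2$ exactly when $\prod_k\xi_k=-p_\Gamma$. Thus $f_0+f_1=w$, with disjoint supports. Finally,

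$$S(x_{z,i})=2(1-2z)(2\sigma(p_i)-1),$$

which gives the required class. This proves (b).

**Rigidity.** Write the log-odds of $P'$ as $b_0+\sum_j\beta_jJ_j$, and let $\tau(B)=\operatorname{sign}\sum_{j\in B}\beta_j$. By (4), Lemma 1 applies to every gadget and each $z$, with slopes $a_k=\frac12(1-2z)\sum_{j\in B_k}\beta_j$. Therefore $\prod_k\tau(B_k)=p_\Gamma$. In particular, linked blocks have the same nonzero sign.

Suppose the three variables of a constraint had a common sign $\tau$. The gadget of parity $-1$ would give $\tau(e)=-\tau$, while the link to $\{a'',b'',c''\}$ would give $\tau(e)=\tau$. This is impossible, so the signs of the variable judges solve $\Phi$. They therefore equal $2\sigma-1$ or its negative.

By Lemma 1, the color of $x_{z,i}$ is $\mathbf 1\{(1-2z)\tau(p_i)>0\}$. This proves (c). ∎

### B.3 Packing Constraints into Pairs of Judges

Call a two-coloring of the edges of a graph *valid* if no triangle is monochromatic. Put $p_{0,i}=p_i$, and extend $\Phi$ by variables $p_{1,i}$ and constraints $\mathrm{NAE}(p_i,p_i,p_{1,i})$. These force $p_{1,i}=1-p_i$.

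**Lemma 2.** *For each fixed integer $r\ge1$, one can construct in polynomial time a graph $G$ with $O(n^{1/2+16/r})$ vertices. It has distinct designated edges, each assigned to a variable: a triangle for every constraint, and a terminal edge $e_{z,i}$ for every $p_{z,i}$. Moreover:*

1. *The restrictions of valid colorings to the designated edges are exactly the colorings induced by solutions.*
2. *There are vertex sets $V_0,V_1$ such that the edges inside $V_z$ are exactly the $e_{z,i}$.*
3. *Each vertex lies on $O(\sqrt n)$ terminal edges.*

*Proof.* We build a bounded-degree graph $H$ and then merge vertices.

**Sites.** Start with disjoint *sites*: one triangle per constraint and one edge per terminal. There are at most $4n$ sites. Give them distinct addresses in $[M]^{2r}$, where $M=\lceil(4n)^{1/(2r)}\rceil$. A site's vertices share its address. Order the site edges assigned to each variable. We will join consecutive ones by wires.

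**Routing.** Every permutation of $[M]^k$ is a composition of $2k-1$ permutations, each changing only one coordinate. To see this, join the last $k-1$ coordinates of each source to those of its target. The resulting bipartite multigraph is $M$-regular, so it splits into $M$ perfect matchings. Set the first coordinate to the index of the matching, recurse within each slice, and finally correct the first coordinate.

Group the wires by the positions of their source and target edges within their sites. This gives at most nine partial permutations of the addresses. Route each group as above. Every wire receives a sequence of $4r$ addresses, and each address is used $O(r)$ times.

**Wires.** A wire is a walk $x_0,x_1,\dots,x_{4r+3}$ whose first and last edges are its two site edges. The middle $4r$ vertices are new and have the routed addresses. For each consecutive triple $x_{j-1},x_j,x_{j+1}$, add a new triangle at the address of $x_j$, and join it completely to the triple. These six vertices induce $K_6$ minus the edge $x_{j-1}x_{j+1}$. This completes $H$.

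In a valid coloring of $K_5$, every vertex has two edges of each color, since three of one color force a monochromatic triangle. Apply this at $x_j$ in both copies of $K_5$. It follows that $x_{j-1}x_j$ and $x_jx_{j+1}$ have the same color.

Conversely, either common color extends to the six vertices. Color $K_5$ by two five-cycles and make $x_{j+1}$ a twin of $x_{j-1}$. These pieces share only walk edges, and every triangle of $H$ lies in one piece or is a site. Hence $H$ has property 1.

The maximum degree of $H$ is at most $30$. Indeed, a site vertex lies on at most two site edges, each used by at most two wires, and each such use adds at most seven neighbors. Other vertices have degree at most $11$. Adjacent vertices have addresses differing in at most one entry.

**Merging.** Greedily give each vertex $a$ a *rank* $i_a\in\{1,\dots,O(r)\}$, so that vertices that are adjacent or share an address have different ranks. Its *role* is $z$ if it lies on some $e_{z,i}$, and is blank otherwise.

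Write addresses as $(u,v)\in[M]^r\times[M]^r$. An edge *moves* the index $k\in[r]$ if its endpoints differ in $u_k$ or $v_k$; they then differ in exactly one of these. Let $U(a)$ be the set of indices moved by edges at $a$, so that $|U(a)|\le30$. The *name* of $a$ is

$$\Big(i_a,\ \text{role},\ u+i_av,\ \|v\|^2,\ U(a),\ (v_k)_{k\in U(a)}\Big).$$

Form $G$ by identifying vertices with equal names. There are $O(M^{r+32})=O(n^{1/2+16/r})$ names. A name determines $(u_k,v_k)$ for every $k\in U(a)$. An address and a rank together determine a vertex.

*No edges are merged.* Suppose the edges $ab$ and $a'b'$ have the same names in order. The addresses of $a$ and $a'$ agree on $U(a)$. Neither edge moves any other index $k$, and the two numbers $u_k+i_av_k$ and $u_k+i_bv_k$ determine $(u_k,v_k)$. Hence $a=a'$, and likewise $b=b'$.

*No triangles are created.* A triangle of $G$ comes from edges $ab'$, $bc'$ and $ca'$ of $H$, where each primed vertex has the same name as its unprimed partner. Let $U$ be the set of indices moved by these three edges.

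We claim $U\subseteq U(a)$. Otherwise, some $k\notin U(a)$ is moved by $bc'$ alone. At index $k$, the vertices $a,b',b$ then agree, and so do $a',c,c'$. Thus $a$ and $a'$ differ in exactly one of $u_k,v_k$. This contradicts the equality of their values $u_k+i_av_k$. By symmetry, each of the three pairs agrees on $U$.

Outside $U$, the address is constant along each of the three edges. Call these restricted addresses $(u^1,v^1)$, $(u^2,v^2)$ and $(u^3,v^3)$. Equality of names gives $\|v^1\|=\|v^2\|=\|v^3\|$ and

$$u^1+i_bv^1=u^2+i_bv^2,\qquad u^2+i_cv^2=u^3+i_cv^3,\qquad u^3+i_av^3=u^1+i_av^1.$$

Adding these yields

$$(i_b-i_a)v^1+(i_c-i_b)v^2+(i_a-i_c)v^3=0.$$

The coefficients are nonzero and sum to zero, so one vector is a strict convex combination of the other two. Since their norms are equal, all three coincide. The $u^j$ then coincide as well. Therefore $a=a'$, $b=b'$ and $c=c'$.

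Thus $G$ and $H$ have the same edges and triangles, and property 1 passes to $G$. Roles are preserved, which gives property 2. At most $M^r=O(\sqrt n)$ vertices share a name, since the name and $v$ determine $u$. Each vertex of $H$ lies on at most one terminal edge, which gives property 3. ∎

### B.4 Proof of Proposition 1 for Class-Dependent Couplings

We use the finite unions theorem (Graham, Rothschild and Spencer, 1990, Section 3.4) in the following form. There is a finite set $A$ such that every two-coloring of its nonempty subsets admits three disjoint nonempty sets whose seven nonempty unions all have one color.

Apply Lemma 2 with $r\ge16/\alpha$. The judges are the lead, the vertices of $G$, and a disjoint copy of $A$. Since $G$ has at least $3n$ edges, $K\ge\sqrt n$.

**Weights.** For both values of $z$, set

$$w(z,D)=\begin{cases}1001,&D=\varnothing,\\ 2\lambda^{|D\cap V_z|},&D\text{ is a single vertex of }G,\\ \lambda^{|D\cap V_z|},&D\text{ is an edge of }G,\\ 1,&\varnothing\ne D\subseteq A,\\ 0,&\text{otherwise.}\end{cases}$$

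Let $x_{z,i}=(z,e_{z,i})$, which has weight $\lambda^2$. The non-test patterns have total weight at most $2K^2\lambda$. Together with Lemma 2(3) and $N\le K^2$, this gives (a) and $Z\le K^{17}$.

**Realization.** Extend $\sigma$ to a valid coloring of $G$. Let $G_y$ consist of the edges of color $y$, and add a complete graph on $A$ to $G_1$. Use (3) with

$$\Pi_y=\#\{\text{pairs in }D\text{ that are not edges of }G_y\}+(1-y)|D\cap A|,$$

$$\phi_y=|D\cap V_z|\log\lambda+(1-y)\,\frac{(|D|-1)(|D|-2)}2\,\log1000.$$

These are quadratic in the votes by (1). Neither color class of $G$ contains a triangle, so $f_0+f_1=w$. The pattern $x_{z,i}$ lies in class $\sigma(p_{z,i})=z\oplus\sigma(p_i)$. This proves (b).

**Rigidity.** We first show that both classes of $P'$ give weight to both unanimous patterns. Fix $z$, and color each nonempty $D\subseteq A$ by the color of $(z,D)$. Take three disjoint sets whose unions all have color $y$.

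On these seven patterns, $1/3\le F_y\le2$. By (2),

$$\frac1{648}\le F_y(z,\varnothing)\le432.$$

Since $w(z,\varnothing)=1001$, inequality (4) gives $F_{1-y}(z,\varnothing)\ge1$. Hence

$$F_y(z,\varnothing)\ge1/648\qquad\text{for all }y,z.\tag{5}$$

Let $\chi_z(e)$ be the color of $(z,e)$. For a triangle $abc$ of $G$, identity (2) reads

$$F_y(z,\varnothing)F_y(z,ab)F_y(z,bc)F_y(z,ac)=F_y(z,a)F_y(z,b)F_y(z,c)F_y(z,abc).$$

The right side is at most $(3\lambda)^3\delta=o(1)$. If the triangle had color $y$, then (5) would make the left side at least $1/(648\cdot27)$. So $\chi_0$ and $\chi_1$ are valid. By Lemma 2, each equals $\sigma$ or $1-\sigma$ on the designated edges.

Suppose they make opposite choices. Take a constraint triangle, with its vertices named so that $\chi_0(ac)=\chi_0(bc)=y\ne\chi_0(ab)$. Then $\chi_1(ab)=y$. Apply (2) at $(0,\{c\})$, with the three flip sets $\{a\}$, $\{b\}$ and all judges other than $a,b,c$. This gives

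$$F_y(1,\varnothing)F_y(1,ab)F_y(0,bc)F_y(0,ac)=F_y(1,a)F_y(1,b)F_y(0,c)F_y(0,abc).$$

The same two bounds give a contradiction. Thus $\chi_0$ and $\chi_1$ agree on the designated edges, which proves (c). ∎

## C Proofs from Section 3

### C.1 Proof of Theorem 1

We need a code for which any improvement on the all-zero guess permits decoding. The construction is a standard concatenation, with biased inner bits.

**Lemma 3.** *Fix a rational $\eta\in(0,1/2)$ and $\epsilon\in(0,\eta)$. There are maps $E:\{0,1\}^s\to\{0,1\}^N$ with $s\le N=O(s\log^3s)$ and the following properties.*

1. *Circuits of size $s^{1+o(1)}$ for $E$ can be constructed in polynomial time.*
2. *All codewords have the same fraction $\eta'$ of ones, with $\eta\le\eta'\le\eta+1/(200\log s)$.*
3. *Given $g\in\{0,1\}^N$, one can list in polynomial time all $a$ such that $E(a)$ is within relative distance $\eta-\epsilon$ of $g$.*

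*Proof.* Let $c_0=\lceil200/\epsilon^4\rceil$. Choose powers of two $q=2^b\in[c_0s,2c_0s)$ and $Q\in[c_0b,2c_0b)$. Fix $B\subset\mathbb F_Q$ of size $\lceil\eta Q\rceil$, and put $\eta'=|B|/Q\le1/2$.

Read the bits of a symbol $\beta\in\mathbb F_q$ as the coefficients of a polynomial $\beta(t)$ of degree less than $b$ over $\mathbb F_Q$. Encode the symbol by

$$I_\beta(t,u,v)=\mathbf 1\{u\beta(t)+v\in B\},\qquad(t,u,v)\in\mathbb F_Q^3.$$

To form $E(a)$, read $a$ as a polynomial of degree less than $s$ over $\mathbb F_q$, evaluate it at all $q$ points, and encode each value. Property 1 follows from fast multipoint evaluation, which takes $q\log^{O(1)}q$ field operations (von zur Gathen and Gerhard, 2013, Chapter 10). Property 2 follows by averaging over $v$.

For a fixed $t$ with $\beta(t)\ne\beta'(t)$, the two encoded bits are independent under uniform $u,v$. Distinct inner codewords therefore have covariance at most $b/(4Q)\le\epsilon^2/32$.

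Now let $\mathbb E$ denote an average over positions. The relative distance from $g$ to $E(a)$ is

$$\eta'+(1-2\eta')\,\mathbb Eg-2\,\mathbb E\big[g\,(E(a)-\eta')\big].$$

If this is at most $\eta-\epsilon$, the last expectation is at least $\epsilon/2$. So in at least $\epsilon q/4$ blocks, the true symbol $\beta$ satisfies $\mathbb E[g(I_\beta-\eta')]\ge\epsilon/4$.

If $k$ symbols pass this test in one block, Cauchy–Schwarz gives

$$(k\epsilon/4)^2\le k/4+k^2\epsilon^2/32,$$

so $k\le8/\epsilon^2$. Exhaustive search thus yields at most $8q/\epsilon^2$ point–value pairs, and the polynomial $a$ passes through at least $\epsilon q/4$ of them.

Given $n'$ distinct pairs, the algorithm of Guruswami and Sudan (1999) lists in polynomial time all polynomials of degree at most $s$ passing through more than $\sqrt{sn'}$ of them. It applies because $q>128s/\epsilon^4$. ∎

**The hard problem.** Consider finding the satisfying assignment of a circuit of size $s$, promised that it exists and is unique. A randomized polynomial-time algorithm implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).

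Time $\exp(O(s^{1-c}))$ with $c>0$ refutes rETH. Indeed, for any $\zeta>0$, sparsification reduces a $k$-variable 3-CNF to $2^{\zeta k}$ formulas with $O_\zeta(k)$ clauses, in time $2^{\zeta k}k^{O(1)}$ (Impagliazzo, Paturi and Zane, 2001). Pairwise independent hashing isolates a solution of a satisfiable formula with probability $\Omega(1/k)$. Affine Toeplitz hashes are pairwise independent and have circuits of size $k^{1+o(1)}$, by fast polynomial multiplication.

**From a circuit to a panel.** Let $C$ be such a circuit, with solution $a$ padded by zeros to length $s$. Append the encoder of Lemma 3 with $\epsilon=\varepsilon/4$, and express everything with NAND gates.

Introduce a variable for each wire and one reference variable $o$. For each gate $x=\mathrm{NAND}(x',x'')$, impose

$$\mathrm{NAE}(x',x'',x),\qquad\mathrm{NAE}(x',x,o),\qquad\mathrm{NAE}(x'',x,o).$$

For the output $x$ of $C$, impose $\mathrm{NAE}(x,x,o)$. When $o=0$, these constraints say exactly that all gates are correct and $C$ accepts.

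The system therefore has exactly two solutions. Let $\sigma$ be the one with $\sigma(o)=0$. Mark the encoder's outputs, so that $\sigma(p_i)=E(a)_i$. After repeating constraints if necessary, $s\le N\le n=s^{1+o(1)}$.

Apply Proposition 1 with $\alpha\le1/2$, and let $P$ be the panel in part (b). Note that $\sqrt s\le K\le s^2$ for large $s$.

**Membership in $\mathcal P_\ell(K,\eta)$.** Condition (A1) is part of (b). On a uniformly random test pattern, $Y=z\oplus E(a)_i$. So the prior is $1/2$, and in each class $z$ is correct with probability $1-\eta'$. Each judge differs from $z$ with probability $O(\sqrt n/N)=s^{-1/2+o(1)}$. By Lemma 3(2), condition (A2) holds, even with tolerance $\rho_K/50$.

The CI log-odds is consequently

$$o(1)+\sum_j(2J_j-1)\Big(\log\frac{1-\eta}\eta+o(1)\Big),$$

with errors uniform in $j$. A test pattern has at most four dissenters, so the CI-predictor and majority vote both output $z$ on it. Their risks are within $\rho_K/50$ of $\eta$.

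Any rule that labels all test patterns correctly has risk at most $K^{-3}/N+e^{-K^3/2}\le K^{-3}$. This gives (A3). With part (c), it also gives (A4).

**Recovering the witness.** The weights $w$ are computable without knowing $a$. Run the aggregator on draws from $w/Z$. Keeping its random bits and the stream of draws fixed, try all $2^m$ sequences of answers to its label requests. Stop any run or classifier that exceeds its resource bounds.

Under either hypothesis of the theorem, $T\le e^{K^2}$ for large $K$. By (b), the stream can be coupled with $T$ labeled draws from $P$ so that all votes agree with probability $1-o(1)$. On that event, one enumerated run is the genuine run on $P$. By Markov's inequality, the genuine run returns a classifier $g$ with $R_P(g)\le\eta-\varepsilon/2$ with probability at least

$$1-\frac{\eta-\varepsilon}{\eta-\varepsilon/2}\ge\varepsilon.$$

For such a $g$, the two words $\big(z\oplus g(x_{z,i})\big)_{i\le N}$, for $z\in\{0,1\}$, have average relative distance at most $\eta-\varepsilon/2+o(1)$ from $E(a)$. One of them is therefore within $\eta-\varepsilon/4$.

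Decode both words for every run, and test each candidate on $C$. This finds $a$ with probability at least $\varepsilon-o(1)$, in time $2^m(Ts)^{O(1)}$. Constantly many repetitions amplify the success probability.

Under hypothesis (1), this time is polynomial. Under hypothesis (2), we may assume $\gamma<1$ and choose $\alpha=\gamma/8$. Then

$$K^{\ell-\gamma}\le s^{(1/\ell+\gamma/8)(\ell-\gamma)+o(1)}\le s^{1-\gamma/4+o(1)},$$

so rETH fails. ∎

### C.2 Proof of Theorem 2

We start with assertion (1). Parameterize level-$\ell$ panels by $\theta=(\psi,\Lambda)$, where $P_\theta(y,x)\propto e^{\psi(x)+y\Lambda(x)}$ and all coefficients lie in $[-2K^7,2K^7]$. This box contains the true panel. The log-likelihood of a vote vector is

$$\psi(x)+\log\big(1+e^{\Lambda(x)}\big)-\log\sum_{x'}e^{\psi(x')}\big(1+e^{\Lambda(x')}\big).\tag{6}$$

It is $O(K^9)$ in absolute value and $O(K^2)$-Lipschitz in the supremum norm of $\theta$.

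Put $\zeta=K^{-81}$. Hoeffding's inequality on a net of size $\exp(O(K^2\log K))$ shows that polynomially many items estimate the mean of (6) uniformly within $\zeta$, with probability at least $1-1/K$. On this event, any empirical maximizer $\hat\theta$ accurate to $\zeta$ satisfies $\mathrm{KL}(P_J\,\|\,(P_{\hat\theta})_J)\le3\zeta$.

By Pinsker's inequality and (A4), the fitted Bayes rule or its complement has risk at most $\rho_K$. Choose whichever agrees more often with majority vote on $K$ fresh items. The good choice disagrees with majority vote with probability at most $\eta+2\rho_K$. It is therefore selected with probability $1-e^{-\Omega(K)}$.

To compute $\hat\theta$, enumerate the $O(K^\ell)$ coefficients of $\Lambda$ on a sufficiently fine inverse-polynomial grid. There are $\exp(O(K^\ell\log K))$ choices. For each choice, (6) is concave in $\psi$. Projected gradient ascent reaches accuracy $\zeta/2$ in polynomially many steps, each taking time $2^KK^{O(1)}$. This proves assertion (1).

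For assertion (2), draw $m=O_\varepsilon(K^\ell)$ labeled items. By (A3), all their labels agree with $g_P^\star$ with probability $1-O_\varepsilon(1/K)$. Linear programming then finds a consistent polynomial threshold rule of degree $\ell$.

Such rules have VC dimension $O(K^\ell)$. For a class of VC dimension $d$, a sample of size $O_\varepsilon(d)$ labeled by a member of the class ensures, with probability at least $1-\varepsilon/3$, that every consistent member has disagreement at most $\varepsilon/3$ with it (Blumer et al., 1989). Applying this to $g_P^\star$ bounds the expected risk by $2\varepsilon/3+O_\varepsilon(1/K)$. ∎

### C.3 Proof of Theorem 3

Take the level-1 panel $P$ from Section C.1. Replace each judge by $L=2K^8$ clones. Put $K'=KL$ and $\kappa=\kappa(K')$.

There is an absolute constant $h>0$ such that, for every large even $L$, some 3-regular graph on $L$ vertices has at least $hk$ edges leaving each set of $k\le L/2$ vertices (Bollobás, 1988). Place such a graph on each group of clones.

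Split every nonconstant monomial of $\psi_y$ into $K^7$ equal parts. Evaluate each part on its own clones of the relevant judges, using the same clones for both values of $y$. A judge occurs in at most $K$ monomials, so there are enough clones. Keep the constant term, and add $-\frac\kappa4(x_j-x_k)^2$ for every edge $jk$ of the 3-regular graphs. Call the result $\tilde\psi_y$, and let $\tilde P\propto e^{\tilde\psi_y}$.

The couplings of $\tilde P$ are shared and form a graph of maximum degree at most four. Each part has coefficient at most $1$ in absolute value, so all fields and couplings are at most $\kappa$ in absolute value. Condition (A1) holds as well.

On vectors that are constant within each group, $e^{\tilde\psi_y}$ equals $P$. For any other vector $\tilde x$, let $x$ be its groupwise majority, with ties broken arbitrarily, and let $k$ be the number of clones that disagree with $x$. Then

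$$\tilde\psi_y(\tilde x)\le\psi_y(x)+k-h\kappa k/4.$$

The total weight of these vectors is at most

$$\tau=\sum_{k\ge1}\big(K'e^{1-h\kappa/4}\big)^k=(K')^{-\omega(1)}.$$

Thus $\tilde P$ is within $\tau$ of the law obtained by drawing from $P$ and repeating each vote $L$ times.

We now check the remaining conditions with $K'$ judges. Since $\rho_{K'}\ge\rho_K/10$, the slack in Section C.1 gives (A2). Test patterns have at most $4L=o(K')$ dissenters, so majority vote and the CI-predictor still follow the consensus on them. The supports of $f_0$ and $f_1$ are disjoint, so the Bayes risk is at most $\tau+e^{-K^3/2}\le(K')^{-3}$. This gives (A3).

For (A4), let a level-1 competitor have vote law within $(K')^{-40}$ of $\tilde P_J$. Condition it on every group being constant. The result is a level-1 panel on $K$ judges, with the same Bayes rule on those vectors. Its vote law is within $2((K')^{-40}+\tau)\le K^{-40}$ of $P_J$. By Proposition 1(c), the competitor's Bayes rule or its complement has risk at most $K^{-3}+\tau\le\rho_{K'}$ under $\tilde P$.

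Hence $\tilde P\in\mathcal P_1(K',\eta)$. Run the reduction of Section C.1 with every vote repeated $L$ times. For polynomial $T$, the additional coupling error is $T\tau=o(1)$. The witness is therefore recovered in randomized polynomial time, and $\mathrm{NP}=\mathrm{RP}$. ∎
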